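# Optimal Long-Run Coverage for Online Differentially Private Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Private online conformal prediction seeks sets that cover a prescribed fraction of a data stream while revealing little about any one record. We determine how fast their empirical coverage can converge. After $T$ rounds, the optimal almost sure rate is $\log^2T/(\epsilon T)$ under $\epsilon$-differential privacy and $\log^{3/2}T/(\mu T)$ under $\mu$-Gaussian differential privacy. A one-pass algorithm with sublinear regret attains these rates on every bounded, possibly adversarial, stream without knowing the horizon or the score range. No private algorithm with sublinear regret does better, even on i.i.d. scores from a known continuous law. Earlier methods add noise locally, and under $\epsilon$-local privacy the minimax rate is only $1/(\epsilon\sqrt T)$. We also determine the trade-off between coverage and regret up to constants. Finally, we show that the coverage theorem of Zhang et al. (2025a) fails for their algorithm when privacy is strong.

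## 1. Introduction

Conformal prediction (CP) turns the output of any predictive model into a set with a coverage guarantee (Vovk et al., 2005). On a drifting stream, the usual guarantee is long-run coverage: the fraction of covered responses tends to $1-\alpha$. Without privacy, the error after $T$ rounds can be made $O(1/T)$ (Gibbs & Candès, 2021).

Zhang et al. (2025a) introduced a differentially private (DP) method for this task, called ODPCP. Their main result, Theorem 4.5, asserts that its coverage error tends to zero for bounded nonnegative scores. Two questions remain. 1. **Rate**: how quickly can the error vanish when the sets are private? 2. **Efficiency**: a fixed schedule of empty and full sets has perfect coverage and privacy, so what does fast coverage cost when the sets must be useful?

We answer both questions, with the following **contributions**.

- **A fast coverage rate.** A one-pass $\epsilon$-DP algorithm has almost sure coverage error $O(\log^2T/(\epsilon T))$ on every bounded stream. Versions handle $(\epsilon,\delta)$-DP, Gaussian DP (GDP) and unbounded scores.
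- **A matching lower bound on i.i.d. data.** Neither the logarithms nor the dependence on the budget can be improved, even by an algorithm designed for one known score distribution.
- **The coverage–regret frontier.** Suppose the cumulative coverage error must stay below $K$. Under $\epsilon$-DP, the minimax pinball regret is of order $T$ when $K\le c\log^2(\epsilon T)/\epsilon$. It is of order $T/(\epsilon K)+\sqrt{T/\epsilon}$ when $K\ge C\log^2(\epsilon T)/\epsilon$.
- **A correction.** For $\epsilon\le1$ or $\mu\le1/\sqrt2$, ODPCP almost surely fails to achieve long-run coverage, even on a constant score sequence.

Our released sets satisfy the privacy guarantee stated in Theorem 4.4 of Zhang et al. (2025a), with a common budget. The fast rates require a trusted calibrator that sees the coverage indicators, whereas ODPCP can be run locally. This difference is unavoidable: we also give a locally private (LDP) version and show that its slower rate is optimal.

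Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithm, Section 5 applies it to quantile regression, and Section 6 gives the lower bounds. Proofs are in the Appendix.

## 2. Related Work

Online CP has been developed through feedback control, decaying step sizes and betting (Gibbs & Candès, 2021; Angelopoulos et al., 2023; 2024; Podkopaev et al., 2024; Liu et al., 2026). Our threshold is an increasing function of the accumulated error, an idea taken from Angelopoulos et al. (2023). Gui et al. (2026) and Liu (2026) quantify what tight coverage constraints cost on i.i.d. data. These works do not consider privacy.

Private continual counting and the tree mechanism are due to Dwork et al. (2010) and Chan et al. (2011). Bairaktari et al. (2026) and Harrison & Leeman (2026) recently proved that the tree is optimal, and the latter also treat its blocked form. Our lower bounds for coverage are reductions to these results.

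Feeding a tree counter to an online learner is standard (Jain et al., 2012; Agarwal & Singh, 2017; Kairouz et al., 2021), and our $\sinh$ link is that of Ghai et al. (2020). We add a reflection step, which removes the logarithmic loss in the usual regret analysis.

Private CP with batch calibration is studied by Angelopoulos et al. (2022), Penso et al. (2025) and Wu et al. (2026). The closest works are Zhang et al. (2025a) and its successor, Zhang et al. (2025b), which obtains long-run coverage from locally randomized binary answers. Rates of order $T^{-1/2}$ are familiar under independent feedback noise (Jun & Orabona, 2019; Xi et al., 2025), so our local results serve mainly as a comparison. We know of no earlier private online CP method with sublinear regret and a coverage rate faster than $T^{-1/2}$.

## 3. Preliminary

Fix $\alpha\in(0,1)$ and put $a=\min\{\alpha,1-\alpha\}$. In round $t$ the algorithm announces a threshold $q_t\in\mathbb R$, computed from earlier scores and its own coins. The prediction set is $\hat C_t(x)=\{y:s_t(x,y)\le q_t\}$, and the score is $S_t=s_t(X_t,Y_t)$.

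A *stream* is any rule that chooses $S_t$ from $q_1,\dots,q_t$ and independent coins. Define

$$e_t=\mathbf 1\{S_t>q_t\}-\alpha,\qquad E_T=\sum_{t\le T}e_t,\qquad E_T^*=\max_{t\le T}|E_t|.$$

The coverage error is $|E_T|/T$. Efficiency is measured by the pinball loss $\ell(q,S)=(S-q)(\mathbf 1\{S>q\}-\alpha)$, through

$$\mathrm{Reg}_T=\sum_{t\le T}\ell(q_t,S_t)-\min_u\sum_{t\le T}\ell(u,S_t).$$

**Definition 3.1** (Jain et al., 2023; Dong et al., 2022). Two deterministic streams are *adjacent* if, for every threshold sequence, their scores differ in at most one round. Let $P,P'$ be the resulting laws of $(q_1,\dots,q_T)$. The following conditions are required for all $T$ and all adjacent streams.

- The algorithm is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon P'(O)+\delta$ for every event $O$. The case $\delta=0$ is $\epsilon$-DP.
- It is $\mu$-GDP if testing $P$ against $P'$ is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.

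We call these the *central* models. For random streams that are adjacent for each value of their shared coins, the guarantee extends to the joint law of coins and thresholds. The sets inherit it when the score functions are public. A model trained on the stream needs its own protection.

**Definition 3.2.** An algorithm is $\epsilon$-LDP if it sees each $S_t$ only through one report from an $\epsilon$-DP randomizer, which it may choose using earlier reports.

We assume $\epsilon,\mu\in(0,1]$ and $\delta\le\epsilon/3$. Write $L_T=\log(e+T/m)$, with $m$ as in Table 1. The letters $c,C$ denote positive absolute constants, and a subscript $\alpha$ allows dependence on $\alpha$.

*Table 1. Block length $m$ and optimal cumulative coverage error $\Gamma_T$.*

| Model | $m$ | $\Gamma_T$ |
|---|---|---|
| $\epsilon$-DP | $\lceil1/\epsilon\rceil$ | $mL_T^2$ |
| $(\epsilon,\delta)$-DP | $\lceil1/\epsilon\rceil$ | $mL_T^{3/2}\min\{L_T,\log(\epsilon/\delta)\}^{1/2}$ |
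| $\mu$-GDP | $\lceil1/\mu\rceil$ | $mL_T^{3/2}$ |
| $\epsilon$-LDP | $\lceil1/\epsilon^2\rceil$ | $\sqrt{mT}$ |

A *counter* is a randomized map $M:\{0,1\}^n\to\mathbb R^n$, with privacy defined by changing one bit. Its success probability is

$$p_M(K)=\min_z\Pr\Big(\max_{i\le n}\Big|M(z)_i-\sum_{l\le i}z_l\Big|\le K\Big).$$

**Lemma 3.3** (Harrison & Leeman, 2026). *Let $n=4^H$ for a positive integer $H$, and let $M$ be $(\epsilon',\delta')$-DP, for any $\epsilon',\delta'\ge0$. For $A>1$ and $K\ge0$,*

$$\Big(1-\frac{4A}{\sqrt H}-\frac{4K}{H(A-1)}\Big)p_M(K)\le2e^{\epsilon'-H/(32A^2)}+\delta'.$$

This combines their Lemmas 11 and 12 with block size one. Given any input and output with error at most $K$, the first lemma bounds the conditional probability of a certain event below by the bracket. The second bounds the unconditional probability of that event by the right side.

## 4. Online differentially private conformal prediction by reflected counting

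We begin with the reason a new algorithm is needed. ODPCP draws i.i.d. noise $Z_t$ and bets on $y_t=e_t-Z_t$. With $W_0=1$ and a wealth floor $\omega>0$, it sets

$$\lambda_t=\frac1t\sum_{i<t}y_i,\qquad q_t=\lambda_tW_{t-1},\qquad W_t=\max\{\omega,\,W_{t-1}(1+\lambda_ty_t)\}.\tag{1}$$

**Proposition 4.1.** *Let the noise in (1) be centered Gaussian or Laplace with variance $\sigma^2\ge2$. For every $\omega>0$ and every fixed score sequence with $\inf_tS_t>0$,*

$$\Pr(E_T/T\to0)=0.$$

The feedback has sensitivity one, so this covers the Laplace mechanism with $\epsilon\le1$ and GDP with $\mu\le1/\sqrt2$. Hence $S_t\equiv1$ is a counterexample to Theorem 4.5 of Zhang et al. (2025a). Their proof applies a wealth bound for outcomes in $[-1,1]$ to unbounded outcomes. The failure is consistent with their Table 1, where ODPCP covers 83–85% at $\mu=0.5$ against a target of 90%.

Our method holds the threshold fixed over blocks of $m$ rounds. Let $x_j$ be the average of $e_t$ over block $j$, and let $\bar E_j=x_1+\dots+x_j$. We maintain two private estimates of $\bar E_j$. Adding fresh noise to each $x_j$ gives accurate increments, but the total drifts. A tree counter gives an accurate total, but its increments are very noisy. The algorithm follows the first estimate and reflects it at the edges of a band around the second.

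To define the tree, put $h_j=1+\lfloor\log_2j\rfloor$. *Epoch* $h$ consists of the blocks with $h_j=h$. Its *nodes* are the epoch itself, its halves, their halves, and so on down to single blocks. Block $j$ lies in $h_j$ nodes. The set $\{1,\dots,j\}$ splits into at most $2h_j$ nodes: the earlier epochs and the binary decomposition of the remainder.

*Table 2. Noise laws and counter radii. In the local model, each user reports $e_t+\mathrm{Lap}(1/\epsilon)$.*

| Model | Block noise $Z_j$ | Node noise in epoch $h$ | Radius $r_j$ |
|---|---|---|---|
| $\epsilon$-DP | $\mathrm{Lap}(2)$ | $\mathrm{Lap}(2h)$ | $40h_j^2$ |
| $(\epsilon,\delta)$-DP | $\mathrm{Lap}(2)$ | $N(0,32h\log(\epsilon/\delta))$ | $40h_j^{3/2}\sqrt{\log(\epsilon/\delta)}$ |
| $\mu$-GDP | $N(0,2)$ | $N(0,2h)$ | $40h_j^{3/2}$ |
| $\epsilon$-LDP | mean of the $m$ user noises | none | $40\sqrt j$ |

**Algorithm 1: Private prediction sets**

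*Input:* a scale $b>0$ and a nondecreasing sequence $k_j\ge r_j$, by default $k_j=r_j$. Set $U_0=0$. For $j=1,2,\dots$:

1. Use the threshold $Q_j=b\sinh(U_{j-1}/k_j)$ throughout block $j$.
2. Obtain $(\tilde x_j,B_j)$ from Algorithm 2.
3. Let $U_j$ be the point of $[B_j-2k_j,\,B_j+2k_j]$ nearest to $U_{j-1}+\tilde x_j$.

**Algorithm 2: Private feedback after block $j$**

1. Set $\tilde x_j=x_j+Z_j$. In the local model this is the mean of the block's reports.
2. In a central model, for each node $v$ ending at $j$, compute $\sum_{i\in v}x_i$ plus fresh node noise. Let $B_j$ be the sum of the noisy values of the nodes that partition $\{1,\dots,j\}$.
3. In the local model, let $B_j=\sum_{i\le j}\tilde x_i$.

The method makes one pass and stores $O(\log T)$ numbers. Below, $n=\lceil T/m\rceil$ and $K_T=mk_n$.

**Theorem 4.2.** *Algorithm 1 satisfies the privacy guarantee of the chosen row of Table 2.*

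**Theorem 4.3.** *Let $\Lambda_T=\operatorname{arsinh}(\max_{t\le T}|S_t|/b)$. For every stream and all $T$,*

$$E_T^*\le(\Lambda_T+3+\zeta_n)K_T,\tag{2}$$

*where $\zeta_n\ge0$ depends only on the noise and $\mathbb Ee^{6\zeta_n}\le C$. Moreover:*

1. *In the central models, $\Pr(\sup_n\zeta_n>u)\le5e^{-9u}$ for $u\ge1$, and $\limsup_n\zeta_n\le1$ almost surely.*
2. *In the local model, $\zeta_n=O(\sqrt{\log\log n})$ almost surely.*

In particular, if $|S_t|\le D$ for an unknown $D$, the default $\epsilon$-DP algorithm satisfies, almost surely,

$$\limsup_{T\to\infty}\frac{\epsilon T}{\log^2T}\left|\frac1T\sum_{t=1}^T\mathbf 1\{Y_t\in\hat C_t(X_t)\}-(1-\alpha)\right|\le C\log(e+D/b).\tag{3}$$

Under $\mu$-GDP the same holds with $\mu T/\log^{3/2}T$ as the normalizing factor.

**Theorem 4.4.** *If $|S_t|\le D$ and $\Lambda=\operatorname{arsinh}(D/b)$, then*

$$\mathbb E\,\mathrm{Reg}_T\le C(D+b)\Big((1+\Lambda)K_T+\sum_{t\le T}\frac m{K_t}\Big).$$

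Thus the algorithm in (3) has regret $O(T/\log^2T)$. Larger $k_j$ exchange coverage for regret, and Section 6 shows that the exchange is optimal.

*Remark 4.5.* Taking $U_j=B_j$ would also give (2). The usual regret analysis would then pay the tree's typical error in every block, losing a factor $\log^{3/2}T$ under $\epsilon$-DP. Reflection avoids this loss because the tree acts only at the edges of the band.

## 5. Online differentially private conformal quantile regression

Given fitted lower and upper quantile functions $f_{\rm lo},f_{\rm hi}$, conformalized quantile regression (Romano et al., 2019) uses

$$S_t=\max\{f_{\rm lo}(X_t)-Y_t,\;Y_t-f_{\rm hi}(X_t)\},\qquad \hat C_t(X_t)=[f_{\rm lo}(X_t)-q_t,\;f_{\rm hi}(X_t)+q_t].$$

These scores can be negative and unbounded, so they fall outside the hypothesis $S_t\in[0,D]$ of Zhang et al. (2025a). Theorem 4.3 applies unchanged.

**Corollary 5.1.** *If $\sup_t\mathbb E|S_t|^p<\infty$ for some $p>0$, the default algorithm has almost sure coverage error $O(\Gamma_T\log T/T)$ in each central model. The scores may be arbitrarily dependent.*

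## 6. Lower bounds

### 6.1. The coverage rate

Let the scores be i.i.d. with distribution function $F$, and fix $\nu\in(0,1/2]$. Call round $t$ *informative* if $\nu\le F(q_t)\le1-\nu$. Let $I_T$ count the informative rounds up to time $T$.

**Theorem 6.1.** *There is an absolute $c>0$ such that the following hold, even for algorithms that know $F$.*

1. *For every $F$ and every $\epsilon$-DP or $\mu$-GDP algorithm, almost surely on $\{I_T\to\infty\}$,*
$$\liminf_{T\to\infty}E_T^*/\Gamma_{I_T}\ge c.$$
2. *Suppose $F$ is continuous with bounded support and $\mathbb E\,\mathrm{Reg}_T=o(T)$ on this stream. Then*
$$\limsup_{T\to\infty}|E_T|/\Gamma_T\ge c$$
*with probability one under $\epsilon$-DP or $\mu$-GDP, and with probability at least $1/4$ under $(\epsilon,\delta)$-DP.*

Part 2 shows that the rate in (3) is optimal. The proof hides secret bits in a few informative rounds, so sparsely that the stream still looks i.i.d. If $E_t$ stays small, the algorithm must offset those bits in the other rounds, and this reveals their prefix sums.

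### 6.2. The coverage–regret frontier

Consider streams with scores in $[0,D]$. Let $\mathcal R(T,K)$ be the infimum of the worst-case expected regret over private algorithms that satisfy $\mathbb EE_T^*\le K$ on every such stream.

**Theorem 6.2.** *In each of the four models, for $T\ge C_\alpha m$,*

$$\mathcal R(T,K)\asymp\begin{cases}DT,&1\le K\le c_\alpha\Gamma_T,\\[2pt] D\big(mT/K+\sqrt{mT}\big),&K\ge C\Gamma_T,\end{cases}$$

*with implied constants depending only on $\alpha$. Algorithm 1 attains the second line.*

Under $\epsilon$-DP, relaxing the tolerance by a constant factor at the threshold therefore lowers the regret from order $DT$ to order $DT/\log^2(\epsilon T)$. Under $\epsilon$-LDP, sublinear regret forces a worst-case cumulative error of order $\sqrt T/\epsilon$.

## 7. Conclusion

For efficient private predictors, the smallest possible cumulative coverage error has the same order as the error of private continual counting. Reflected counting attains it with optimal regret.

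Our optimality statements concern error controlled uniformly over time, rather than at one horizon fixed in advance. The constants are large and unoptimized, and we report no experiments. The lower bounds of Theorem 6.2 use streams that react to the current threshold. We leave the regret frontier for fixed score sequences open.

## Impact Statement

Long-run coverage is an average over time. It does not guarantee coverage for a particular person or subgroup. Protecting the calibration step also does not protect data used to train the underlying model.

## References

Agarwal, N. and Singh, K. The price of differential privacy for online learning. *ICML*, 2017.

Angelopoulos, A. N., Bates, S., Zrnic, T., and Jordan, M. I. Private prediction sets. *Harvard Data Science Review*, 2022.

Angelopoulos, A. N., Candès, E. J., and Tibshirani, R. J. Conformal PID control for time series prediction. *NeurIPS*, 2023.

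Angelopoulos, A. N., Barber, R. F., and Bates, S. Online conformal prediction with decaying step sizes. *ICML*, 2024.

Bairaktari, K., Dahl, M. E., and Larsen, K. G. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. *ACM TISSEC*, 2011.

Chan, T.-H. H., Shi, E., and Song, D. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.

Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *JRSS B*, 2022.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. Local privacy and statistical minimax rates. *FOCS*, 2013.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. *STOC*, 2010.

Ghai, U., Hazan, E., and Singer, Y. Exponentiated gradient meets gradient descent. *ALT*, 2020.

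Gibbs, I. and Candès, E. J. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

Harrison, C. and Leeman, E. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 18, 2026.

Jain, P., Kothari, P., and Thakurta, A. Differentially private online learning. *COLT*, 2012.

Jain, P., Raskhodnikova, S., Sivakumar, S., and Smith, A. The price of differential privacy under continual observation. *ICML*, 2023.

Jun, K.-S. and Orabona, F. Parameter-free online convex optimization with sub-exponential noise. *COLT*, 2019.

Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., and Xu, Z. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

Liu, M. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

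Liu, T., Dobriban, E., and Orabona, F. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

Penso, C., Mahpud, B., Goldberger, J., and Sheffet, O. Privacy-preserving conformal prediction under local differential privacy. *COPA*, 2025.

Podkopaev, A., Xu, D., and Lee, K.-C. Adaptive conformal inference by betting. arXiv:2412.19318, 2024.

Romano, Y., Patterson, E., and Candès, E. J. Conformalized quantile regression. *NeurIPS*, 2019.

Smith, A. and Thakurta, A. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wu, J., Zhang, C., Cai, Z., Kong, J., Jiang, B., Kong, L., and Kong, L. Differentially private conformal prediction. arXiv:2604.14621, 2026.

Xi, H., et al. Exploring the noise robustness of online conformal prediction. arXiv:2501.18363, 2025.

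Zhang, Q., Li, T., Feng, X., Yan, X., and Xie, J. Online differentially private conformal prediction for uncertainty quantification. *ICML*, 2025a.

Zhang, Q., Gu, C., Feng, X., Xie, J., and Li, T. Online locally differentially private conformal prediction via binary inquiries. *NeurIPS*, 2025b.

# Appendix

## A. Proofs

We use the Huber function $\psi_k(y)$, equal to $y^2/(2k)$ for $|y|\le k$ and to $|y|-k/2$ otherwise. It is nonnegative, convex, 1-Lipschitz and nonincreasing in $k$. Its derivative is $(1/k)$-Lipschitz.

### Proof of Proposition 4.1

Let $s=\inf_tS_t$, $G_t=\sum_{i\le t}y_i$ and $V_T=\sum_{t\le T}(\lambda_t^+)^2$. Constants in this proof may depend on $s,\omega,\alpha,\sigma$. Both $\lambda_t$ and $e_t$ are determined by the noise before round $t$.

**1. Negative bets are negligible.** If $G_{t-1}\le0$, round $t$ is miscovered. Considering the last time at which $G$ was nonnegative gives

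$$G_t^-\le1+\max_{0\le j\le t}\sum_{i=j+1}^t\big(Z_i-(1-\alpha)\big).$$

The maximum is stochastically dominated by the supremum of a light-tailed random walk with negative drift, which has an exponential tail. Hence $\sup_t\mathbb E(G_t^-)^2<\infty$, and $\sum_t(\lambda_t^-)^2<\infty$ almost surely.

**2. A potential that ignores the floor.** For $W\ge\omega$, put $\rho(W)=(1-\omega^2/W^2)^3$ and $f(W)=\int_\omega^W\rho(x)\,dx/x$. Set both to zero for $W<\omega$. For $W>0$,

$$0\le W\rho'\le6(1-\rho),\qquad 1-\rho\le3\omega^2/W^2,\qquad |W^3f'''|\le C.$$

Consequently, for all real $u$,

$$f(W(1+u))-f(W)\le\rho u+\tfrac12(W\rho'-\rho)u^2+C|u|^3.$$

For $|u|\le1/2$ this is Taylor's theorem. For $|u|>1/2$ it holds because the left side is at most $u^+$.

Let $X_t$ be the right side at $W=W_{t-1}$ and $u=\lambda_ty_t$. Since $f$ is constant below $\omega$, we have $f(W_t)-f(W_{t-1})\le X_t$.

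**3. The drift.** Work on the event $E_T/T\to0$. There $\lambda_t\to0$ almost surely, by the strong law for the noise. Write $\mathbb E_{t-1}$ for expectation given the past, and put $v_t=\sigma^2+e_t^2\ge2+a^2$.

If $-1\le\lambda_t\le0$, then $e_t>0$ and $\mathbb E_{t-1}X_t\le C\lambda_t^2$. If $\lambda_t>0$, then

$$\mathbb E_{t-1}X_t\le\lambda_te_t-\tfrac12v_t\lambda_t^2+(1-\rho)\big(\tfrac72v_t\lambda_t^2-\lambda_te_t\big)+C\lambda_t^3.$$

In a miscovered round, the third term is nonpositive once $\lambda_t$ is small. In a covered round, $W_{t-1}\ge s/\lambda_t$, so that term is $O(\lambda_t^3)$. Thus, eventually,

$$\mathbb E_{t-1}[X_t-\lambda_t^+y_t]\le-(1+a^2/4)(\lambda_t^+)^2+C(\lambda_t^-)^2.$$

The conditional variance is eventually at most $C\lambda_t^2$. A square-integrable martingale $M$ satisfies $M_T=O(1)+o(\langle M\rangle_T)$ almost surely. With Step 1, this gives

$$f(W_T)\le\sum_{t\le T}\lambda_t^+y_t-(1+a^2/8)V_T+O(1).$$

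Convexity gives $2G_{t-1}^+y_t\le(G_t^+)^2-(G_{t-1}^+)^2$. Summing by parts,

$$\sum_{t\le T}\lambda_t^+y_t\le\frac{(G_T^+)^2}{2T}+\sum_{t<T}\frac{t+1}{2t}(\lambda_{t+1}^+)^2.$$

Therefore, with $\beta=1+a^2/8$,

$$0\le2f(W_T)\le\frac{(T+1)^2}{T}(V_{T+1}-V_T)-\beta V_T+O(1).\tag{4}$$

**4. Contradiction.** Suppose $V_\infty=\infty$. Then (4) eventually gives $V_{T+1}\ge(1+\beta'/T)V_T$ for some $\beta'>1$. So $V_T$ grows at least as $T^{\beta'}$, contradicting $\lambda_t\to0$.

Suppose $V_\infty<\infty$. Along covered rounds $T+1$, we have $W_T\ge s/\lambda_{T+1}\to\infty$, so (4) eventually gives $V_{T+1}-V_T\ge1/T$. These rounds have density $1-\alpha$, which forces $V_\infty=\infty$. The event therefore has probability zero. ∎

### Proof of Theorem 4.2

The local case is the Laplace mechanism. For the central cases, fix adjacent streams and a horizon. List all noisy block and node values in order of computation. The thresholds are functions of this list, so it suffices to show that the list is private.

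Under either stream, each entry is fresh noise plus a center determined by earlier entries. For a fixed list, both streams face the same thresholds and differ in at most one round. If that round is in epoch $h$, the centers differ only at one block value and at most $h$ nodes, each by at most $1/m$.

Under $\epsilon$-DP, the log-likelihood ratio $\mathcal L$ is therefore at most $m^{-1}(1/2+h/(2h))\le\epsilon$.

For Gaussian entries we use fully adaptive composition (Smith & Thakurta, 2022), in the following form. Suppose their standardized shifts $s_i$, which are functions of earlier entries, satisfy $\sum s_i^2\le s^2$. Append one Gaussian entry to make this an equality. If $w_i$ are the standardized noises, the exponential martingale gives $\mathbb E\exp(\theta\sum s_iw_i)=e^{\theta^2s^2/2}$ for all $\theta$. The Gaussian part of $\mathcal L$ is thus $s^2/2+sw$ with $w\sim N(0,1)$.

Under GDP we may take $s=\mu$. Then $\mathcal L$ has the same law as in testing $N(0,1)$ against $N(\mu,1)$, and the Neyman–Pearson lemma gives the claim.

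Under $(\epsilon,\delta)$-DP, take $s=\epsilon/\sqrt{32\log(\epsilon/\delta)}$. The Laplace part is at most $\epsilon/2$, so $\mathcal L\le3\epsilon/4+sw$. Hence

$$P(O)-e^\epsilon P'(O)\le\mathbb E(1-e^{\epsilon-\mathcal L})^+\le\mathbb E(sw-\epsilon/4)^+\le se^{-\epsilon^2/(32s^2)}\le\delta.\qquad∎$$

### Proof of Theorem 4.3

Put $\xi_j=B_j-\bar E_j$ and $N_j=U_j-\bar E_j$, with $\xi_0=N_0=0$. Define

$$\zeta_n=r_n^{-1}\max_{j\le n}\max\{|\xi_j|,|Z_j|\}.$$

**1. Central noise.** We claim that, for $u\ge1$,

$$\max\big\{\Pr(|\xi_j|>ur_j),\ \Pr(|Z_j|>ur_j)\big\}\le2e^{-9uh_j}.\tag{5}$$

Write $h=h_j$. The variable $\xi_j$ is a sum of at most $2h$ independent node noises. In the Laplace case, $\mathbb Ee^{\pm\xi_j/(4h)}\le(4/3)^{2h}\le e^h$, and Markov's inequality gives (5). In both Gaussian cases, $\operatorname{Var}\xi_j\le r_j^2/(25h)$, which suffices. The bound for $Z_j$ follows from $r_j\ge40h$.

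Epoch $h$ has $2^{h-1}$ blocks, so a union bound gives $\Pr(\sup_n\zeta_n>u)\le5e^{-9u}$. In particular, $\mathbb E\sup_ne^{6\zeta_n}\le C$. Borel–Cantelli with $u=1$, together with $r_n\to\infty$, gives $\limsup\zeta_n\le1$.

**2. Local noise.** Here $\xi_j=\sum_{i\le j}Z_i$, and $\mathbb Ee^{\theta Z_i}\le e^{2\theta^2}$ for $|\theta|\le1/2$. Also $\zeta_n\le\max_{j\le n}|\xi_j|/(20\sqrt n)$. Doob's $L^2$ inequality, applied to $\exp(\pm0.15\,\xi_j/\sqrt n)$, gives $\mathbb Ee^{6\zeta_n}\le8e^{0.18}$. The almost sure bound is the law of the iterated logarithm.

**3. Coverage.** By the last step of Algorithm 1, $|N_j|\le|\xi_j|+2k_j\le(2+\zeta_n)k_n$ for $j\le n$. Put $\Theta=(\Lambda_T+2+\zeta_n)k_n$.

If $j\le n$ and $\bar E_{j-1}>\Theta$, then $U_{j-1}>\Lambda_Tk_j$. So $Q_j$ exceeds every score up to time $T$, and $E_t$ decreases during block $j$. Likewise, $E_t$ increases if $\bar E_{j-1}<-\Theta$. One block moves $E_t/m$ by at most one. Induction gives $E_T^*\le m(\Theta+1)$, which implies (2). ∎

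### Proof of Theorem 4.4

Let $d_j=U_j-U_{j-1}-\tilde x_j$ be the reflection, and put $\Sigma=k_n+\sum_{j\le n}1/k_j$. Set $k_0=k_1$.

**1. Total reflection.** In the local model, $d_j=0$. In the central models we show that

$$\Big\|\sum_{j\le n}|d_j|\Big\|_{L^2}\le C\Sigma.\tag{6}$$

The variable $N_j$ is the projection of $N_{j-1}+Z_j$ onto $[\xi_j-2k_j,\xi_j+2k_j]$. Since $|N_{j-1}-\xi_{j-1}|\le2k_j$, we have $|d_j|\le|Z_j|+|\xi_j-\xi_{j-1}|$. By (5), $\|d_j\|_{L^4}\le Cr_j$.

If $|\xi_j|\le k_j$, the interval contains $[-k_j,k_j]$, so the projection lowers $\psi_{k_j}$ by exactly $|d_j|$. Otherwise it raises $\psi_{k_j}$ by at most $|d_j|$. Also,

$$\psi_{k_j}(N_{j-1}+Z_j)\le\psi_{k_{j-1}}(N_{j-1})+\psi_{k_j}'(N_{j-1})Z_j+\frac{Z_j^2}{2k_j}.$$

Telescoping yields

$$\sum_j|d_j|\le\sum_j\psi'_{k_j}(N_{j-1})Z_j+\sum_j\frac{Z_j^2}{2k_j}+2\sum_j|d_j|\mathbf 1\{|\xi_j|>k_j\}.$$

The first sum is a martingale with $L^2$ norm at most $C\sqrt n\le C(k_n+n/k_n)\le C\Sigma$. The second has norm at most $C\Sigma$. By Hölder's inequality, (5) and $r_j\le r_1h_j^2$, the third has norm at most $Cr_1\sum_h2^hh^2e^{-9h/4}\le Ck_n$. This proves (6).

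**2. The thresholds.** Complete the last block with zero scores. By the proof of Theorem 4.3, each of $U_{j-1}$, $U_{j-1}+\tilde x_j$ and $U_j$ is at most $(\Lambda+5+3\zeta_j)k_j$ in absolute value.

Let $\Phi_j(y)=bk_j(\cosh(y/k_j)-1)$. On this range, $|\Phi_j'|$ and $k_j\Phi_j''$ are at most

$$H_j=be^{\Lambda+5+3\zeta_j}\le C(D+b)e^{3\zeta_j}.$$

The power series of $\cosh$ shows that $0\le\Phi_j\le\Phi_{j-1}$. Since $\Phi_j'(U_{j-1})=Q_j$,

$$\Phi_j(U_j)\le\Phi_{j-1}(U_{j-1})+Q_j(x_j+Z_j)+\frac{H_j\tilde x_j^2}{2k_j}+H_j|d_j|.$$

Sum over $j$ and take expectations. Freshness of $Z_j$ gives $\mathbb EQ_jZ_j=0$. Cauchy–Schwarz gives $\mathbb EH_j\tilde x_j^2\le C(D+b)$. In the central models $\|\sup_jH_j\|_{L^2}\le C(D+b)$, so (6) controls the last term. Therefore

$$-\mathbb E\sum_{j\le n}Q_jx_j\le C(D+b)\Sigma.$$

**3. Regret.** We have $\ell(q_t,S_t)=(S_t-q_t)e_t$ and $\ell(u,S_t)\ge(S_t-u)e_t$. A best comparator lies in $[-D,D]$, so

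$$\mathrm{Reg}_T\le D|E_T|-\sum_{t\le T}q_te_t\le D|E_T|-m\sum_{j\le n}Q_jx_j+mH_n.$$

Now use (2) and $m\Sigma\le2K_T+\sum_{t\le T}m/K_t$. ∎

### Proof of Corollary 5.1

Markov's inequality and Borel–Cantelli give $|S_t|\le t^{2/p}$ eventually. Hence $\Lambda_T=O(\log T)$ almost surely, and (2) applies. ∎

### A counting lemma

Let $\pi_n(K)$ be the supremum of $p_M(K)$ over counters that are private in the given model. A local counter reads the bits in order, each at most once, as in Definition 3.2.

**Lemma A.1.** *There is an absolute $c_0>0$ such that $\pi_n(c_0\Gamma_n)\le3/4$ in all four models whenever $n\ge Cm$. Under $\epsilon$-DP or $\mu$-GDP, also $\pi_n(c_0\Gamma_n)\le C(n/m)^{-c}$.*

*Proof.* Put $L=L_n$, which we may assume exceeds a large constant, and $\beta=2^{-10}$. For a positive integer $k\le mL$, let $H=\lfloor\log_4(n/k)\rfloor\ge L/2$.

Given a counter on $n$ bits, build one on $4^H$ bits as follows. Repeat each bit $k$ times, pad with zeros, and divide every $k$th output by $k$. This divides the error by $k$, and group privacy gives its parameters $(\epsilon',\delta')$.

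We apply Lemma 3.3 at error $H(A-1)/80$. If $A\ge2$ and $4A/\sqrt H\le1/20$, it gives

$$0.9\,\pi_n(kHA/160)\le2e^{\epsilon'-H/(32A^2)}+\delta'.\tag{7}$$

- **$\epsilon$-DP.** Take $k=\lceil\beta L/\epsilon\rceil$ and $A=2$. Then $\epsilon'\le2\beta L$ and $\delta'=0$. The right side of (7) is at most $2e^{-L/512}$.
- **$\mu$-GDP.** Take $k=\lceil\sqrt{\beta L}/\mu\rceil$ and $A=2$. The new counter is $s$-GDP with $s=k\mu$, hence $(s^2,e^{-s^2/8})$-DP (Dong et al., 2022). Since $\beta L\le s^2\le2\beta L$, the right side is at most $Ce^{-cL}$.
- **$(\epsilon,\delta)$-DP.** Put $u=\min\{L,\log(\epsilon/\delta)\}\ge1$. Take $k=\lceil\beta u/\epsilon\rceil$ and $A^2=H/(32(\beta u+200))$. Then $\epsilon'\le\beta u+1$ and $\delta'\le k\delta e^{(k-1)\epsilon}\le(\beta u+1)e^{(\beta-1)u}\le0.4$. The right side is at most $0.41$.

In each case the conditions on $A$ hold for large $L$, and $kHA\ge c\Gamma_n$.

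For the local model we use the arguments of Duchi et al. (2013) and Chan et al. (2012). First suppose $\epsilon\le0.01$. Let the bits be i.i.d. Bernoulli$(1/2\pm\eta)$ with $\eta=1/(32\epsilon\sqrt n)$. By Theorem 1 of Duchi et al., each report contributes Kullback–Leibler divergence at most $4(e^\epsilon-1)^2(2\eta)^2$. The total is at most $1/16$, so no test identifies the sign with average probability above $0.59$.

By Chebyshev's inequality, the bit sum is strictly within $n\eta/2$ of its mean with probability at least $0.89$. Comparing the counter's last output with $n/2$ therefore shows $\pi_n(n\eta/2)\le0.59+0.11$.

Now suppose $\epsilon>0.01$, and take uniform bits. Given the reports, the bits are independent with posterior odds in $[1/e,e]$, because the likelihood factorizes. The Berry–Esseen theorem gives $\pi_n(c\sqrt n)\le3/4$. ∎

### Proof of Theorem 6.1

Let $\tau_J$ be the time of the $J$th informative round, and define $\mathcal G_J(K)=\{\tau_J<\infty,\ E^*_{\tau_J}\le K\}$. We first prove that, for $2n\le J$,

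$$\Pr(\mathcal G_J(K))\le\pi_n(K)+n\sqrt{2/(\nu J)}+2/n.\tag{8}$$

**1. Building a counter.** Given $z\in\{0,1\}^n$, simulate the algorithm for $T$ rounds. Toss $J$ coins with heads probability $p=2n/J$, and assign them to the first $J$ informative rounds.

At the time $t_i$ of the $i$th head, for $i\le n$, *plant* $z_i$: draw the score from $F$ conditioned on $\mathbf 1\{S>q_{t_i}\}=z_i$. In all other rounds, draw from $F$. Use a separate random seed for each round. Output

$$M(z)_i=\alpha t_i-\sum_{t\le t_i,\ t\text{ not planted}}\mathbf 1\{S_t>q_t\},\tag{9}$$

or zero if $z_i$ is never planted. For each planted bit,

$$M(z)_i-\sum_{l\le i}z_l=-E_{t_i}.$$

**2. Privacy.** Fix the coins and seeds. The planting times depend only on the thresholds, so changing one bit gives adjacent streams. The outputs (9) depend only on the coins, seeds and thresholds. Hence $M$ inherits the algorithm's privacy.

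**3. The stream looks i.i.d.** Condition on the algorithm's coins and the entire simulated past. The next score has law $F$, except in at most $J$ informative rounds. In those its law is $(1-p)F+pF'$ with $dF'/dF\le1/\nu$. The $\chi^2$ divergence of this mixture from $F$, and so its Kullback–Leibler divergence, is at most $p^2/\nu$.

By convexity and the chain rule, the joint law of the algorithm's coins and the scores has divergence at most $Jp^2/\nu$ from its i.i.d. counterpart. Pinsker's inequality bounds the total variation distance by $n\sqrt{2/(\nu J)}$.

By Chebyshev's inequality, fewer than $n$ heads occur with probability at most $2/n$. Otherwise, on $\mathcal G_J(K)\cap\{\tau_J\le T\}$, the counter has error at most $K$. This holds for every $z$. Letting $T\to\infty$ proves (8).

**4. Part 1.** Take $n=\lfloor J^{1/4}\rfloor$. For large $J$, we have $\Gamma_n\ge\Gamma_J/20$. Put $c_1=c_0/20$. Lemma A.1 and (8) show that $\Pr(\mathcal G_J(c_1\Gamma_J))$ is $O(J^{-c})$ under $\epsilon$-DP or $\mu$-GDP. Under $(\epsilon,\delta)$-DP it is at most $3/4+o(1)$.

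In the first two cases, apply Borel–Cantelli along $J=2^i$. Since $E_T^*$ is nondecreasing and $\Gamma_{2J}/\Gamma_J\to1$, part 1 follows.

**5. Part 2.** Take $\nu=a/2$. The risk $q\mapsto\mathbb E\ell(q,S)$ is convex with continuous derivative $F(q)-(1-\alpha)$. Its excess over the minimum is therefore bounded below by a positive constant on uninformative thresholds. Sublinear regret then gives $\mathbb E(T-I_T)=o(T)$.

With $J=\lceil T/2\rceil$, it follows that

$$\Pr(E_T^*\le c_1\Gamma_J)\le\Pr(\mathcal G_J(c_1\Gamma_J))+o(1).$$

If $\limsup|E_T|/\Gamma_T<c_1$, the event on the left holds for all large $T$. Fatou's lemma completes the proof. ∎

### Proof of Theorem 6.2

Rescale so that $D=1$.

**1. Upper bounds.** The thresholds $1$ and $-1$ give known coverage outcomes. A fixed schedule of them keeps $|E_t|\le1$, uses no data, and has regret at most $2T$.

For $K\ge C\Gamma_T$, run Algorithm 1 with $b=1$. In the $(\epsilon,\delta)$ model, use the $\epsilon$-DP version if $L_T\le\log(\epsilon/\delta)$. Then $mr_n\le C\Gamma_T$ and $r_n\le C\sqrt n$, where $n=\lceil T/m\rceil$. Theorem 4.3 gives $\mathbb EE_T^*\le C_1mk_n$ for an absolute $C_1$. Choose

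$$k_j=\max\big\{r_j,\ \min\{K/(C_1m),\sqrt n\}\big\}.$$

The coverage constraint holds, and Theorem 4.4 bounds the regret by $C(mT/K+\sqrt{mT})$.

For the remaining steps, fix an algorithm that satisfies the constraint and has worst-case expected regret $R$.

**2. Small tolerance forces linear regret.** Suppose $R\le aT/25$, and now put $n=\lfloor aT/100\rfloor$. Given bits $z$, submit the score $z_i$ in the $i$th round with $q_t\in[0,1)$, for $i\le n$. Submit $1/2$ in every other round. As before, (9) defines a private counter. It is local if the algorithm is.

The comparator $1/2$ has loss at most $aT/200$. If some bit remains unplanted, the algorithm has loss at least $a(T-n)/2\ge0.49aT$. That event therefore has probability at most $0.045/0.49<0.1$.

Also $\Pr(E_T^*>10K)\le0.1$, so $\pi_n(10K)\ge0.8$. Lemma A.1 forces $10K>c_0\Gamma_n\ge c_\alpha\Gamma_T$. This proves the first line.

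**3. A hard stream for larger tolerance.** Put

$$w=1+\lfloor a^2m/288\rfloor,\qquad \kappa=\min\{K,4R\},\qquad L=2\kappa+w,\qquad \eta=\frac{aw}{16L},$$

and let $V(y)=y/2+\psi_L(y)/4$. Divide time into segments of $w$ rounds. For segment $j$, write $y_j=E_{(j-1)w}$, $\Delta_j=y_{j+1}-y_j$ and $\vartheta_j=V'(y_j)\in[1/4,3/4]$. Call the segment *active* if $|y_j|\le2\kappa$.

Draw an independent fair sign $\sigma_j$. Throughout the segment, submit

$$S_t=\mathbf 1\{q_t<\theta_j\},\qquad\theta_j=\vartheta_j+\sigma_j\eta\,\mathbf 1\{\text{active}\}\in(0,1).$$

Then $e_t=S_t-\alpha$, and the regret against $u\in\{0,1\}$ equals $\sum_t(u-q_t)e_t$. Define

$$g_j=\sum_{t\in\text{segment }j}(\vartheta_j-q_t)e_t+\big[V(y_{j+1})-V(y_j)-\vartheta_j\Delta_j\big].$$

Since $y^+-V(y)\ge|y|/4$, the regret after $j$ segments against the better $u$ is at least $|y_{j+1}|/4+\sum_{i\le j}g_i$. A stream may stop there and submit that $u$ until time $T$, which cannot lower the regret. Hence, for $jw\le T$,

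$$R\ge\tfrac14\mathbb E|y_{j+1}|+\sum_{i\le j}\mathbb Eg_i.\tag{10}$$

**4. The gain in one segment.** In an inactive segment, both terms of $g_j$ are nonnegative. In an active segment, the bracket equals $\Delta_j^2/(8L)$.

Fix the earlier signs and all thresholds through an active segment. Let $g^\pm$ and $\Delta^\pm$ be the values under the two signs. Suppose a fraction $x$ of the segment's thresholds lie in $[\vartheta_j-\eta,\vartheta_j+\eta)$. Then $\Delta^+-\Delta^-=xw$.

A threshold outside this window contributes at least $a\eta$ under each sign. A threshold inside contributes at least $-\eta$ under each sign, and $(\vartheta_j-q_t)(1-2\alpha)\ge-\eta$ under both together. Thus $g^\pm\ge-\eta w$, and

$$g^++g^-\ge\eta w\big(2a(1-x)-x\big)+\frac{x^2w^2}{16L}\ge\eta w\Big(2a-2x+\frac{x^2}a\Big)\ge a\eta w.\tag{11}$$

Let $P^\pm$ be the laws, given $\sigma_j=\pm1$, of the earlier signs and the thresholds through segment $j$. Only the segment's first $w-1$ scores can distinguish them.

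In a central model, changing one score changes the law by at most $6/m$ in total variation. Switching the sign one round at a time gives distance at most $6(w-1)/m$. In the local model, each report contributes divergence at most $\epsilon(e^\epsilon-1)\le4/m$, so the distance is at most $\sqrt{2(w-1)/m}$. In all cases it is at most $\tau=a/12$.

Suppose the segment is active with probability at least $1/2$. Use (11) on the common part of $P^+$ and $P^-$, and $g^\pm\ge-\eta w$ on the remainders. This gives

$$2\mathbb Eg_j\ge a\eta w(1/2-\tau)-2\tau\eta w\ge a\eta w/4.\tag{12}$$

**5. Induction.** If $\mathbb Eg_i\ge0$ for all $i<j$, then (10) and the coverage constraint give $\mathbb E|y_j|\le\kappa$. By Markov's inequality, segment $j$ is active with probability at least $1/2$. Hence (12) holds for every $j\le T/w$.

Substituting in (10) gives $R\ge a^2wT/(256L)$. Since $a^2m/288\le w\le m$,

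$$R\big(2\min\{K,4R\}+m\big)\ge c_\alpha mT.$$

For $K,T\ge m$, this implies both $R\ge c_\alpha mT/K$ and $R\ge c_\alpha\sqrt{mT}$, which proves the second line. ∎
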